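# Projection methods for variational inequalities: the smooth variable metrics that need no safeguard

Claude

*Autonomous unpublished manuscript*

Bertsekas and Gafni [4] proved that the projection method with a fixed metric and a small stepsize converges linearly for variational inequalities with operator $A'TA$ over a polyhedron, where $T$ is Lipschitz continuous and strongly monotone. They allowed the metric to vary only under a safeguard. We determine when the safeguard can be omitted, for a bounded polyhedron and a metric $S(x)$ that is a given smooth function of the current point. The method converges for all $A$ and $T$, with small stepsizes, if and only if the metric induced on the polyhedron is a positive function times either a Hessian or a Killing tensor of Euclidean space. For every other smooth metric we construct an affine strongly monotone problem on which the method fails from an open set of starting points. It fails for all small stepsizes and, in dimension two, for all stepsizes. The construction yields a five-link traffic network with strong asymmetric interactions on which unsafeguarded diagonal Newton scaling fails for every sequence of stepsizes.

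*Key words:* Projection Methods, Variational Inequalities, Variable Metric, Killing Tensors, Traffic Assignment.

## 1. Introduction

Let $X\subset\mathbf R^n$ be a polytope, that is, a nonempty bounded polyhedron. Let $A$ be an $m\times n$ matrix, and let $T$ satisfy, for some $L,\lambda>0$ and all $y_1,y_2\in Y=AX$,

$$|T(y_1)-T(y_2)|\le L|y_1-y_2|,\qquad [T(y_1)-T(y_2)]'(y_1-y_2)\ge\lambda|y_1-y_2|^2. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm and $'$ is transposition. With $\bar T(x)=A'T(Ax)$, we seek $x^*\in X$ such that

$$(x-x^*)'\bar T(x^*)\ge0,\quad\forall x\in X. \tag{2}$$

The subject of this paper is the iteration

$$x_{k+1}=\arg\min_{x\in X}\Big\{(x-x_k)'\bar T(x_k)+\frac1{2\alpha_k}(x-x_k)'S(x_k)(x-x_k)\Big\},\quad x_0\in X, \tag{3}$$

where $\alpha_k>0$ is a stepsize and $S$ is a $C^\infty$ mapping from a neighborhood of $X$ to the symmetric positive definite matrices. We call $S$ a *rule*.

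For a constant rule and a small constant stepsize, linear convergence is Proposition 1 of Bertsekas and Gafni [4]. To accommodate a changing metric they added a safeguard, which freezes the metric until

$$w_k=(x_{k+1}-x_k)'S_k(x_{k+1}-x_k) \tag{4}$$

has fallen below a target value, $S_k$ being the matrix in use. In their experiments with a diagonal approximation of Newton's method the safeguard never intervened. This raises the question of how far their result extends without it.

Several sufficient conditions are known. One may limit the asymmetry of the operator relative to the metric, as in Pang and Chan [13], or impose a summability condition on the changes of the metric, as in Combettes and Vũ [5]. One may also take $S$ to be the Hessian of a convex function, which makes (3) a linearized form of mirror descent [12]. In continuous time, interior solutions of strongly monotone problems are locally stable for every smooth metric (compare Hofbauer and Sigmund [8]), and Mertikopoulos and Sandholm [11] prove global convergence in strictly contractive games for Hessian metrics. See [2] for recent work on state-dependent metrics.

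The closest result to a converse is due to Alvarez, Bolte and Brahic [3]. They show that Hessian metrics are precisely those in which all the vector fields $x-x^*$ are gradients. This settles the scope of one Lyapunov argument, but it does not say whether other metrics lead to divergence.

We give a condition on the rule that is necessary and sufficient for convergence on all problems (1), (2). Up to a scalar factor, two families of rules satisfy it. One consists of the Hessians, for which a distance to the solution set decreases. The other consists of the Killing tensors, for which the safeguard quantity (4) itself decreases. For $n\ge3$ the second family is not contained in the first, even allowing for the scalar factor. Every rule outside the two families fails on some affine problem. To our knowledge, both this converse and the convergence for Killing tensors are new.

Section 2 states the classification. Section 3 constructs the counterexamples, and Section 4 proves convergence for the two families. In the classification the rule is fixed before $T$ is chosen. Section 5 shows that the construction also applies to the diagonal Newton rule of [4], which depends on $T$, and to the version that treats one origin–destination pair at a time, which is related to the method of Aashtiani [1].

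Our counterexamples have a large ratio $L/\lambda$, which we do not estimate. We do not consider nonsmooth rules or rules that depend on earlier iterates.

## 2. Projection methods with a state-dependent metric

Suppose that $B$ has full column rank and $X\subset\bar x+\operatorname{range}B$. The substitution $x=\bar x+B\xi$ turns (3) into an iteration of the same form, with rule $B'SB$ and operator $B'\bar T$. We may therefore change affine coordinates freely, and we assume that $X$ has nonempty interior. For a polytope of lower dimension, the conditions below refer to the rule $B'SB$ on its affine hull. We also assume $n\ge2$, since for $n=1$ every rule is a Hessian.

Fix $m_1,m_2>0$ with $m_1|u|^2\le u'S(x)u\le m_2|u|^2$ on $X$. If $x^+=x+d$ is the successor of $x$ in (3) with stepsize $\alpha$, then

$$[S(x)d+\alpha\bar T(x)]'(y-x^+)\ge0,\quad\forall y\in X. \tag{5}$$

The choice $y=x$ gives

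$$m_1|d|^2\le-\alpha\bar T(x)'d,\qquad |d|\le\alpha|\bar T(x)|/m_1. \tag{6}$$

We say that $S$ is of *Hessian type* if $S=e^{\varphi}\nabla^2h$ on $X$, where $\varphi$ and $h$ are smooth near $X$. We say that $S$ is of *Killing type* if $S=e^\varphi Q$, where $\varphi$ is smooth near $X$ and

$$(x-y)'Q(x)(x-y)=(x-y)'Q(y)(x-y),\quad\forall x,y\in X. \tag{7}$$

Thus $Q$ assigns the same length to a segment at both of its ends. Writing $\partial_u$ for the derivative in the direction $u$, we see that (7) is equivalent to $u'(\partial_uQ)u=0$ for all $u$. This is the classical equation for Killing tensors of Euclidean space [14].

**Proposition 1.** *Let $X\subset\mathbf R^n$, $n\ge2$, be a polytope with nonempty interior, and let $S$ be a rule.*

(a) *Suppose that $S$ is of Hessian or Killing type. For every $A$ and every $T$ satisfying (1) there is $\bar\alpha>0$ with the following property. For each constant stepsize $\alpha\in(0,\bar\alpha]$ there is $\beta\in(0,1)$ such that every sequence generated by (3) converges to a solution $x^*$ of (2), with $|x_k-x^*|=O(\beta^k)$.*

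(b) *Suppose that $S$ is of neither type, and let $A=I$. There are an affine strongly monotone $T$ with solution $x^*\in\operatorname{int}X$, a nonempty open set $U\subset X$, and $\bar\alpha,\rho>0$ such that*

$$|x_k-x^*|\ge\rho,\quad k=0,1,\ldots,$$

*whenever $x_0\in U$ and all $\alpha_k$ lie in $(0,\bar\alpha]$.*

(c) *If $n=2$, part (b) holds with no upper bound on the stepsizes.*

Any quadratic form in the quantities $u_i$ and $x_iu_j-x_ju_i$ defines a matrix $Q(x)$ satisfying (7). An example for $n\ge3$ is

$$u'S(x)u=(u_3+x_1u_2-x_2u_1)^2+\sum_{i\ne3}u_i^2 .$$

This rule is not of Hessian type near the origin. Indeed $\partial_1S_{23}-\partial_2S_{13}=2$, whereas for a rule of Hessian type this expression equals $S_{23}\partial_1\varphi-S_{13}\partial_2\varphi$, which here vanishes at the origin.

For diagonal rules the condition reduces to separability.

**Corollary 1.** *For $X$ as in Proposition 1, a rule $S=\operatorname{diag}(s_1,\ldots,s_n)$ has the convergence property of part (a) if and only if $s_i(x)=e^{\varphi(x)}a_i(x_i)$ on $X$ for some smooth $\varphi$ and smooth positive $a_1,\ldots,a_n$.*

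**Proof.** Such a rule is of Hessian type. Conversely, let $Q=e^{-\varphi}S$. If $Q$ is a Hessian, then $\partial_jQ_{ii}=\partial_iQ_{ij}=0$ for $j\ne i$. If $Q$ satisfies (7), then $\sum_{i,j}u_i^2u_j\partial_jQ_{ii}=0$ for all $u$, so $Q$ is constant. ∎

The counterexamples are built from a curvature that we now define. Let $\Pi$ be a two-dimensional subspace. At each point $x$ there is a unique linear function $\theta$ on $\Pi$ such that

$$w'(\partial_uS)v-w'(\partial_vS)u=\theta(u)\,w'Sv-\theta(v)\,w'Su \tag{8}$$

for all $u,v,w\in\Pi$. To see this, fix a basis $u,v$ of $\Pi$ and put

$$E=u'Su,\quad F=u'Sv,\quad G=v'Sv,\quad D=EG-F^2,$$

$$P=\partial_uF-\partial_vE,\qquad R=\partial_uG-\partial_vF .$$

Both sides of (8) are antisymmetric in $u,v$, so it suffices to impose (8) for this basis with $w=u$ and $w=v$. The solution is

$$\theta(u)=\frac{ER-FP}{D},\qquad\theta(v)=\frac{FR-GP}{D}. \tag{9}$$

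We define

$$\kappa(x;u,v)=\partial_u[\theta(v)]-\partial_v[\theta(u)]. \tag{10}$$

A change of basis in $\Pi$ multiplies $\kappa$ by its determinant. For $S=\operatorname{diag}(s_1,s_2)$ and the coordinate vectors $e_1,e_2$ we obtain

$$\kappa(x;e_1,e_2)=\partial_1\partial_2\ln(s_1/s_2). \tag{11}$$

The two families arise from the following lemma, which is proved in the appendix.

**Lemma 1.** *If $\kappa(x;u,v)=0$ for all $x\in\operatorname{int}X$ and all linearly independent $u,v$, then $S$ is of Hessian type or of Killing type.*

The next section uses only the existence of one point and one plane with $\kappa\ne0$. Hence the identity $\kappa\equiv0$ is also a necessary and sufficient test for the property in Proposition 1(a).

## 3. Problems on which the method fails

Let $J$ be the rotation $J(x_1,x_2)=(-x_2,x_1)$. With a constant metric, the flow $\dot x=\pm S^{-1}Jx$ has closed orbits. We show that if $\kappa\ne0$, one of the two signs produces an outward spiral. The calculation is an instance of the Poincaré–Lyapunov method for telling a focus from a center (see [7] for background).

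**Lemma 2.** *Let $S$ be a smooth positive definite $2\times2$ matrix function near $0$, with $S(0)=I$. Suppose that $\kappa=\kappa(0;e_1,e_2)\ne0$, and let $\sigma$ be its sign. There are $r_0>0$ and a polynomial $V$, convex on the disc $|x|\le r_0$, such that on this disc*

$$\tfrac14|x|^2\le V(x)\le|x|^2, \tag{12}$$

*and, for all $\varepsilon\ge0$ and all vectors $f$ with $|f+\sigma Jx|\le\varepsilon|x|$,*

$$-\nabla V(x)'S(x)^{-1}f\ge\frac{|\kappa|}{16}|x|^4-2\varepsilon|x|^2. \tag{13}$$

**Proof.** Regard $\theta$ as a vector field, and write $\operatorname{curl}b=\partial_1b_2-\partial_2b_1$. We have $\operatorname{curl}\theta(0)=\kappa$ and $\operatorname{curl}(Jx)=2$. Hence there is a quadratic polynomial $\varphi$ with $\varphi(0)=0$ and

$$\tilde\theta:=\theta-\nabla\varphi=\tfrac\kappa2Jx+O(|x|^2).$$

Put $b(x)=e^{-\varphi(x)}S(x)x=x+O(|x|^2)$. The symmetry of $S$ and (8) with $w=x$ give

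$$\operatorname{curl}b=\tilde\theta_1b_2-\tilde\theta_2b_1=-\tfrac\kappa2|x|^2+O(|x|^3).$$

Since $\operatorname{curl}(|x|^2Jx)=4|x|^2$, the cubic Taylor polynomial of $b+\frac\kappa8|x|^2Jx$ has zero curl. It is therefore the gradient of a polynomial $V$ with $V(0)=0$, and

$$\nabla V(x)=e^{-\varphi(x)}S(x)x+\tfrac\kappa8|x|^2Jx+O(|x|^4).$$

In particular $V=\frac12|x|^2+O(|x|^3)$. On a small disc this gives convexity, (12), and $|S^{-1}\nabla V|\le2|x|$. Finally $x'Jx=0$, so

$$\sigma\nabla V(x)'S(x)^{-1}Jx=\tfrac{|\kappa|}8|x|^4+O(|x|^5).$$

After a further reduction of the disc, (13) follows. ∎

**Proposition 2.** *Let $n=2$ and $x^*\in\operatorname{int}X$. Suppose that $\kappa(x^*;e_1,e_2)\neq0$, with sign $\sigma$. For every $\delta>0$ there are $\varepsilon,\rho>0$ with the following property. If*

$$|\bar T(x)+\sigma J(x-x^*)|\le\varepsilon|x-x^*|,\quad\forall x\in X, \tag{14}$$

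*and $|x_0-x^*|\ge\delta$, then $|x_k-x^*|\ge\rho$ for all $k$, for any positive stepsizes $\alpha_k$.*

**Proof.** Substitute $x=x^*+B\xi$ with $B=S(x^*)^{-1/2}$. We have $B'JB=(\det B)J$, and a positive factor in $\bar T$ can be absorbed in the stepsizes. So we may assume $x^*=0$ and $S(0)=I$. Choose $r\le\min\{r_0,\delta/2\}$ such that the disc $|x|\le r$ lies in $\operatorname{int}X$.

Let $x\in X$, $x\ne0$, and $v=-S(x)^{-1}\bar T(x)$. By (14),

$$|x'S(x)v|\le\varepsilon|x|^2,\qquad [x'S(x)x]^{1/2}[v'S(x)v]^{1/2}\ge(1-\varepsilon)\sqrt{m_1/m_2}\,|x|^2 .$$

For small $\varepsilon$, the cosine of the angle between $x$ and $v$ in the metric $S(x)$ is thus at most $\frac12$ in absolute value. Consequently

$$|x+\alpha v|\ge\mu|x|\quad\text{for all }\alpha,\qquad\text{where }\mu=\tfrac12\sqrt{m_1/m_2}. \tag{15}$$

Let $\rho=\mu r/2$, require also $\varepsilon\le|\kappa|\rho^2/32$, and define

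$$Z=\{x\in X\mid |x|>r\}\cup\{x\mid |x|\le r,\ V(x)\ge\rho^2\}.$$

Then $x_0\in Z$, and $|x|\ge\rho$ on $Z$ by (12). It remains to show that $x\in Z$ implies $x^+\in Z$.

We may assume $|x^+|\le r$. Then $x^+$ is an interior point of $X$, so $x^+=x+\alpha v$. If $|x|>r$, then (15) and (12) give $V(x^+)\ge\rho^2$. If $|x|\le r$, then convexity and (13) give

$$V(x^+)\ge V(x)+\alpha\nabla V(x)'v\ge V(x)\ge\rho^2. \qquad ∎$$

**Proof of Proposition 1(c).** By Lemma 1 there is an interior point $x^*$ with $\kappa\ne0$. Apply Proposition 2, with a small $\delta$, to the strongly monotone operator $T(x)=(\varepsilon I-\sigma J)(x-x^*)$. ∎

In higher dimensions we add a term that keeps the iterates close to a plane on which $\kappa\ne0$.

**Proof of Proposition 1(b).** By Lemma 1 we can choose coordinates $x=(\xi,z)\in\mathbf R^2\times\mathbf R^{n-2}$ such that $0\in\operatorname{int}X$, $S(0)=I$ and $\kappa(0;e_1,e_2)\ne0$. Partition $S$ accordingly, and apply Lemma 2 to the block $S_{\xi\xi}(\xi,0)$. Choose $r\le r_0$ such that the ball $|x|\le2r$ lies in $\operatorname{int}X$. Put

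$$f(\xi)=\varepsilon\xi-\sigma J\xi,\qquad v(\xi)=-S_{\xi\xi}(\xi,0)^{-1}f(\xi).$$

By (13) we can fix $\varepsilon>0$ and $c_0>0$ such that

$$\nabla V(\xi)'v(\xi)\ge c_0\quad\text{for }r/8\le|\xi|\le r. \tag{16}$$

Let $T(\xi,z)=(f(\xi),Mz)$ and $\bar\alpha=m_1/M$, where $M$ will be taken large. This operator is affine and strongly monotone, and $x^*=0$ is the unique solution. All constants below are independent of $M$ and of $\alpha\le\bar\alpha$.

We first show that, for some $C_0>0$,

$$|z^+|\le\max\{|z|,\,C_0/M\}. \tag{17}$$

Write $d=(d_\xi,d_z)$, and let $b$ be the maximum of $|f|$ on $X$. From (6), the identity $2z'd_z=|z^+|^2-|z|^2-|d_z|^2$ and $\alpha M\le m_1$, we get

$$\alpha M(|z^+|^2-|z|^2)\le2\alpha b|d|-m_1|d|^2 .$$

Suppose that $|z^+|>|z|$. Then $|d|\le2\alpha b/m_1$. The segment from $x^+$ to $(0,-rz^+/|z^+|)$ meets the plane $z=0$ at a point $y\in X$ with $|y-x^+|\le C_1|z^+|$, where $C_1=(\operatorname{diam}X)/r$. For this $y$, (5) gives

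$$\alpha Mz'z^+\le C_1(m_2|d|+\alpha b)|z^+|.$$

Since $z'z^+\ge|z^+|^2-|d||z^+|$, it follows that

$$\alpha M|z^+|\le m_1|d|+C_1(m_2|d|+\alpha b)\le C_0\alpha$$

for a suitable $C_0$. This proves (17).

The set $X_M=\{x\in X\mid |z|\le C_0/M\}$ is therefore invariant. On it $|T|\le b+C_0$, so $|d|=O(\alpha)$ by (6). Assume $C_0/M\le r$, and define for $|\xi|\le r$

$$W(\xi,z)=V(\xi)+\nabla V(\xi)'\Gamma(\xi)z,\qquad\Gamma(\xi)=S_{\xi\xi}(\xi,0)^{-1}S_{\xi z}(\xi,0).$$

On $X_M$ we have $W=V+O(1/M)$.

Suppose that $x\in X_M$, $|\xi|\le r$ and $|\xi^+|\le r$. Then $x^+\in\operatorname{int}X$, so $S(x)d=-\alpha T(x)$. Since $S(x)=S(\xi,0)+O(1/M)$, the first block of this equation gives

$$d_\xi+\Gamma(\xi)d_z=\alpha v(\xi)+O(\alpha/M).$$

Taylor's formula and $\alpha\le m_1/M$ now yield

$$\begin{aligned}W(x^+)-W(x)&=\nabla V(\xi)'[d_\xi+\Gamma(\xi)d_z]+O(|z||d|+|d|^2)\\&=\alpha[\nabla V(\xi)'v(\xi)+O(1/M)].\end{aligned} \tag{18}$$

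Let $Z$ consist of the points of $X_M$ with $|\xi|>r$, together with those for which $|\xi|\le r$ and $W\ge r^2/32$. For large $M$, (12) shows that $|\xi|\ge r/8$ on $Z$, and that $Z$ contains all points of $X_M$ with $|\xi|\ge r/2$. In particular $Z$ has nonempty interior.

For large $M$ the set $Z$ is also invariant. Indeed, let $x\in Z$ and $|\xi^+|\le r$. If $|\xi|>r$, then $|\xi^+|\ge r/2$ because $|d|=O(1/M)$. If $|\xi|\le r$, then $W(x^+)\ge W(x)$ by (16) and (18). In both cases $x^+\in Z$. We take $U=\operatorname{int}Z$ and $\rho=r/8$. Returning to the original coordinates preserves affinity and strong monotonicity, and changes only the value of $\rho$. ∎

## 4. Convergence for rules of Hessian and Killing type

In this section $c$ and $C$ denote positive constants that may change from line to line. They depend on $X,S,A,T$, but not on $\alpha$ or the iterate.

As in [4], the solution set is $X^*=\{x\in X\mid Ax=y^*\}$, where $y^*$ is the unique solution of the variational inequality for $T$ on $Y$. Let $\Delta(x)$ be the distance from $x$ to $X^*$. Hoffman's bound [9] (see also [4, Lemma 1]) gives $|Ax-y^*|\ge c\Delta(x)$ on $X$. For any $x^*\in X^*$, (5), (2) and (1) therefore imply

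$$\begin{aligned}d'S(x)(x^+-x^*)&\le-\alpha[\bar T(x)-\bar T(x^*)]'(x^+-x^*)\\&\le-\alpha\lambda|Ax-y^*|^2+\alpha L|Ax-y^*||Ad|\\&\le-c\alpha\Delta(x)^2+C\alpha|d|^2.\end{aligned} \tag{19}$$

**Proof of Proposition 1(a).** *Hessian type.* We adapt the usual Bregman distance argument. Let $S=e^\varphi\nabla^2h$ and

$$\mathcal B(y,x)=h(y)-h(x)-\nabla h(x)'(y-x),\qquad\Phi(x)=\min_{y\in X^*}\mathcal B(y,x).$$

On $X$ we have $c|x-y|^2\le\mathcal B(y,x)\le C|x-y|^2$. Let $x^*$ attain the minimum for $x$, so that $|x-x^*|\le C\Delta(x)$. We use the identity

$$\mathcal B(x^*,x^+)-\mathcal B(x^*,x)=[\nabla h(x^+)-\nabla h(x)]'(x^+-x^*)-\mathcal B(x^+,x).$$

Since $\nabla h(x^+)-\nabla h(x)=e^{-\varphi(x)}S(x)d+O(|d|^2)$, (19) gives

$$\Phi(x^+)-\Phi(x)\le-c\alpha\Delta(x)^2-c|d|^2+C|d|^2[\alpha+|d|+\Delta(x)].$$

By (6), $|d|\le C\alpha$. The term $C|d|^2\Delta(x)$ is thus at most $C\alpha|d|\Delta(x)$, which is bounded by half of $c\alpha\Delta(x)^2$ plus $C\alpha|d|^2$. For small $\alpha$ we conclude that

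$$\Phi(x^+)+c|d|^2\le(1-c\alpha)\Phi(x).$$

Hence $\Delta(x_k)$ and $|x_{k+1}-x_k|$ are bounded by geometric sequences whose ratio is independent of $x_0$. Summation of the steps gives the assertion.

*Killing type.* Let $S=e^\varphi Q$ with $Q$ satisfying (7). Put

$$Q_k=Q(x_k),\quad a_k=\alpha e^{-\varphi(x_k)},\quad u_k=\frac{x_{k+1}-x_k}{a_k},\quad\omega_k=u_k'Q_ku_k .$$

When $\varphi=0$, $\alpha^2\omega_k$ is the quantity $w_k$ of (4). Condition (5) becomes

$$[Q_ku_k+\bar T(x_k)]'(y-x_{k+1})\ge0,\quad\forall y\in X. \tag{20}$$

Taking $y=x_k$ and using the boundedness of $T$ on $Y$, we obtain

$$c|u_k|^2\le\omega_k\le-T(Ax_k)'Au_k\le C|Au_k|. \tag{21}$$

Next use (20) at index $k$ with $y=x_{k+2}$, and at index $k+1$ with $y=x_{k+1}$. Adding the two inequalities and dividing by $a_{k+1}$ gives

$$[Q_{k+1}j_k+g_k]'u_{k+1}\le0, \tag{22}$$

where

$$j_k=u_{k+1}-u_k,\qquad g_k=(Q_{k+1}-Q_k)u_k+\bar T(x_{k+1})-\bar T(x_k).$$

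By (7), $u_k'Q_{k+1}u_k=\omega_k$. This has two consequences. First, (22) can be written as

$$\omega_{k+1}-\omega_k\le-2g_k'u_k-2g_k'j_k-j_k'Q_{k+1}j_k,$$

and the right side is at most $-2g_k'u_k+C|g_k|^2$. Second, the change of metric contributes nothing to $g_k'u_k$, so (1) gives $g_k'u_k\ge\lambda a_k|Au_k|^2$.

By (1) and (21) we also have

$$|g_k|\le Ca_k(|u_k|^2+|Au_k|)\le Ca_k|Au_k|.$$

For small $\alpha$ it follows that

$$\omega_{k+1}\le\omega_k-\lambda a_k|Au_k|^2\le\omega_k-c\alpha\omega_k^2 .$$

Thus $u_k\to0$. By (20) every limit point of $\{x_k\}$ solves (2), and so $\Delta(x_k)\to0$.

To obtain the rate, let $\Psi(x)=\min_{y\in X^*}(x-y)'S(x)(x-y)$, and let $x^*$ attain the minimum. For small $\alpha$, (19) gives

$$\begin{aligned}(x^+-x^*)'S(x)(x^+-x^*)&=\Psi(x)-d'S(x)d+2d'S(x)(x^+-x^*)\\&\le(1-c\alpha)\Psi(x)-c|d|^2.\end{aligned}$$

In particular $|d|^2\le C\Psi(x)$. Since $S$ is Lipschitz continuous on $X$,

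$$\Psi(x^+)\le[1+C\Psi(x)^{1/2}](1-c\alpha)\Psi(x).$$

As $\Psi(x_k)\to0$, the factor on the right is eventually at most $1-c\alpha/2$. Summation of the steps again gives the assertion. ∎

## 5. A traffic assignment example

Consider a network with nodes $1,2,3,4$ and directed links $13,23,34,14,24$. The origin–destination pairs are $(1,4)$ and $(2,4)$, with demands $q_1,q_2>0$. Pair $i$ sends $x_i$ through node 3 and the remainder along its direct link. Thus $X=[0,q_1]\times[0,q_2]$, and the link flows are

$$y_{13}=x_1,\quad y_{23}=x_2,\quad y_{34}=x_1+x_2,\quad y_{14}=q_1-x_1,\quad y_{24}=q_2-x_2 .$$

The travel time $T_a(y)$ on link $a$ is $g(y_a)$ plus an affine function of the flows on the other links. We take $g(y)=1+y+y^2$, the delay function of [4, Section 5].

The diagonal Newton rule assigns to each path the sum of $\partial T_a/\partial y_a$ over its links. In the coordinates $(x_1,x_2)$ the entries for the two paths of a pair are added together. Whatever the affine interactions are, the resulting rule is $\operatorname{diag}(s_1,s_2)$ with

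$$s_i=g'(x_i)+g'(x_1+x_2)+g'(q_i-x_i)=3+2q_i+2(x_1+x_2).$$

By (11),

$$\kappa(x;e_1,e_2)=4/s_2^2-4/s_1^2. \tag{23}$$

We shall use the following travel times, in which $t>0$ and $g_0=g((q_1+q_2)/2)$:

$$\begin{aligned}T_{13}&=g(y_{13})+tq_2/2-g_0, & T_{14}&=g(y_{14})+ty_{23},\\T_{23}&=g(y_{23})+ty_{13}, & T_{24}&=g(y_{24})+tq_1/2+g_0,\\T_{34}&=g(y_{34}).\end{aligned} \tag{24}$$

They are nondecreasing in every link flow, and positive when $t\ge2g_0/q_2$. Since $y_{13}+y_{14}$ is constant on feasible flows, the two interaction terms cancel in the second inequality of (1). Hence (1) holds with $\lambda=1$.

The *one-at-a-time* version of (3) updates $x_1$ and then $x_2$ with a common stepsize, reevaluating the travel times and the metric in between.

**Proposition 3.** *Consider (3) on this network with the diagonal Newton rule.*

(a) *If $q_1=q_2$, then for any affine interactions satisfying (1) the method converges linearly for all sufficiently small constant stepsizes.*

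(b) *Let $q_1<q_2$ and $\delta>0$, and use the travel times (24). The unique equilibrium is $x^*=(q_1/2,q_2/2)$. If $t$ is sufficiently large, every sequence with $|x_0-x^*|\ge\delta$ stays bounded away from $x^*$, for any positive stepsizes.*

(c) *Under the assumptions of (b), and for each sufficiently large $t$, the same conclusion holds for the one-at-a-time version with all sufficiently small stepsizes.*

**Proof.** (a) Here $s_1=s_2$, so Corollary 1 applies.

(b) The reduced operator has components $\bar T_i=T_{i3}+T_{34}-T_{i4}$. From (24),

$$\bar T(x)=tJ(x-x^*)+H(x)-H(x^*),\qquad H_i(x)=g(x_i)+g(x_1+x_2)-g(q_i-x_i).$$

Thus $\bar T(x^*)=0$, and strong monotonicity gives uniqueness. By (23) we have $\sigma=-1$. The mapping $H$ is Lipschitz continuous on $X$ and independent of $t$, so $\bar T/t$ satisfies (14) for large $t$. Proposition 2, with stepsizes $t\alpha_k$, gives the result.

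(c) Normalize the coordinates as in the proof of Proposition 2, and choose $r$ as there. This change of coordinates is diagonal. For large $t$, (13) shows that $v=-S^{-1}\bar T$ satisfies $\nabla V'v\ge c_0>0$ for $r/8\le|x|\le r$. Fix such a $t$.

A cycle of the method moves any point by $O(\alpha)$. If it starts in the disc $|x|\le r$ and $\alpha$ is small, it meets no constraint and ends at $x+\alpha v(x)+O(\alpha^2)$. It therefore increases $V$ when it starts in the annulus. As at the end of the proof of Proposition 1(b), the set

$$\{x\in X\mid|x|>r\}\cup\{x\mid |x|\le r,\ V(x)\ge r^2/32\}$$

is invariant for small $\alpha$. It contains $x_0$, and $|x|\ge r/8$ on it. ∎

By [4, Proposition 2], the safeguarded form of (3) converges linearly on the problem of part (b) when the stepsize is small. The safeguard therefore cannot be removed from that result, even for the diagonal Newton rule. No stepsize selection for (3), adaptive or not, can take its place.

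## Appendix. Proof of Lemma 1

Multiplying $S$ by $e^\psi$ adds $\partial_u\psi$ to $\theta(u)$. This changes neither $\kappa$ nor the type of $S$, so we assume $\operatorname{tr}S=1$. We consider two conditions at a point $x$.

**(H)** There is a linear function $\theta$ on $\mathbf R^n$ such that (8) holds for all $u,v,w\in\mathbf R^n$.

**(K)** There is a linear function $\eta$ on $\mathbf R^n$ such that $u'(\partial_uS)u=\eta(u)\,u'Su$ for all $u\in\mathbf R^n$.

Both occur in geometry, the first in connection with conformally flat statistical manifolds [10] and the second with quadratic line complexes [6]. We need no results from these theories.

Each condition is a linear system, for $\theta$ or $\eta$, with an injective coefficient matrix. Its least squares solution and its residual are rational functions of $S$ and its first derivatives, regular wherever $S$ is positive definite. In particular they are smooth near $X$. We write $N$ for the residual of (H).

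**Lemma A.1.** *Under the hypothesis of Lemma 1, at each interior point of $X$ either (H) or (K) holds.*

**Proof.** For $n=2$, (H) always holds. Let $n\ge3$. Fix the point, and choose linear coordinates in which $S=I$ there. Define a cubic form $\gamma$ and a vector $p$ of quadratic forms by

$$\gamma(u)=u'(\partial_uS)u,\qquad p(u)'v=u'(\partial_uS)v-u'(\partial_vS)u .$$

In the notation of Section 2, $\gamma(u)=\partial_uE$ and $p(u)'v=P$. Note that $p(u)'u=0$. By (9) and (10),

$$D^2\kappa=D[\partial_u(FR-GP)-\partial_v(ER-FP)]-(FR-GP)\partial_uD+(ER-FP)\partial_vD .$$

At the fixed point, the right side is a polynomial in $u$ and $v$. It vanishes for all independent real $u,v$, and hence for all complex $u,v$. The prime continues to mean transposition without conjugation.

Take complex vectors with $u'u=u'v=0$. Then $E=F=D=0$ and $\partial_uD=G\partial_uE$ at the point, and the identity reduces to

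$$(v'v)^2\,\gamma(u)\,p(u)'v=0. \tag{A.1}$$

For $u\neq0$, the subspace $\{v\mid u'v=0\}$ has dimension $n-1>n/2$, so $v'v$ does not vanish identically on it. We may thus cancel the first factor in (A.1). Taking $v=u_je_i-u_ie_j$, we find that

$$\gamma(u)\,[p_i(u)u_j-p_j(u)u_i]=0\quad\text{whenever }u'u=0 .$$

For $n\ge3$ the polynomial $u'u$ is irreducible over $\mathbf C$. By the Nullstellensatz it divides either $\gamma$ or all of the expressions in brackets. In the first case (K) holds.

In the second case $p(u)$ is a multiple of $u$ whenever $u'u=0$. Let $a,b,v$ be real orthonormal vectors, and put $u=a+\mathrm ib$. The real part of $p(u)'v=0$ is

$$p(a)'v=p(b)'v. \tag{A.2}$$

Define

$$\theta=-\frac1{n-1}\sum_ip(e_i),\qquad\tilde p(u)=p(u)-(\theta'u)u+(u'u)\theta .$$

Then $\tilde p$ satisfies (A.2) and $\tilde p(u)'u=0$. Moreover its components have zero trace, so the sum of $\tilde p$ over any orthonormal basis is zero.

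For an orthonormal basis $v,a_2,\ldots,a_n$, the numbers $\tilde p(a_i)'v$ are therefore equal and have sum zero. Hence $\tilde p(a)'v=0$ for every orthonormal pair $a,v$. Together with $\tilde p(a)'a=0$, this gives $\tilde p=0$, which is (8) in the case $w=u$.

Finally, the difference of the two sides of (8) is a trilinear form in $u,v,w$. It is antisymmetric in $u,v$ and vanishes for $w=u$, so it is alternating. Its cyclic sum is zero because $S$ and its derivatives are symmetric. The form therefore vanishes, and (H) holds. ∎

**Lemma A.2.** *Under the hypothesis of Lemma 1, suppose that (K) holds on an open convex set $O\subset X$. Then $\eta$ is a gradient on $O$, and $S=e^\varphi Q$ there, where $\nabla\varphi=\eta$ and $Q$ is a polynomial matrix satisfying the identity in (7) for all $x,y\in\mathbf R^n$.*

**Proof.** We claim that on any plane, with $\theta$ and $D$ as in (9),

$$4\eta(u)=3\,\partial_u\ln D-2\theta(u). \tag{A.3}$$

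A change of basis multiplies $D$ by a constant. It thus suffices to check (A.3) at a given point when $u,v$ is an orthonormal basis of the plane for the metric at that point. Comparison of coefficients in (K) then gives

$$\eta(u)=\partial_uE=\partial_uG+2\partial_vF .$$

Also $\theta(u)=\partial_uG-\partial_vF$ and $\partial_u\ln D=\partial_uE+\partial_uG$. These relations imply (A.3).

It follows that $\partial_u[\eta(v)]-\partial_v[\eta(u)]=-\kappa/2=0$ for all independent $u,v$. So $\eta=\nabla\varphi$ on $O$. The matrix $Q=e^{-\varphi}S$ satisfies $u'(\partial_uQ)u=0$, and hence (7) on $O$. Differentiating (7) twice in $y$ gives

$$2Q(x)=\nabla_y^2[(x-y)'Q(y)(x-y)].$$

For fixed $y$ the right side is a polynomial in $x$. Thus $Q$ is polynomial, and (7) extends to all $x,y$. ∎

It remains to show that one of the two conditions holds on the whole interior of $X$. Let $\Omega$ be the open set of interior points at which $N$, or one of its derivatives of any order, is nonzero.

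Suppose first that $\Omega$ is empty, so that (H) holds on $X$. The restriction of $\theta$ to each plane is given by (9), and $\kappa=0$ yields $\partial_i\theta_j=\partial_j\theta_i$ on $X$. With the origin placed in $\operatorname{int}X$, the function

$$\varphi(x)=\int_0^1\sum_i\theta_i(\tau x)\,x_i\,d\tau \tag{A.4}$$

is smooth near $X$ and satisfies $\nabla\varphi=\theta$ on $X$. By (8), $Q=e^{-\varphi}S$ satisfies $\partial_kQ_{ij}=\partial_jQ_{ik}$ on $X$. Since $Q$ is symmetric, two further integrations of the form (A.4) give $Q=\nabla^2h$. So $S$ is of Hessian type.

Suppose now that $\Omega$ is nonempty. Then $N\ne0$ on a dense subset of $\Omega$. By Lemma A.1 and continuity, (K) holds on $\Omega$. Let $\Omega_0$ be a connected component of $\Omega$. By Lemma A.2 and the normalization, on each ball in $\Omega_0$ we have $S=Q/\operatorname{tr}Q$ with $Q$ polynomial. Thus $S$ is analytic on $\Omega_0$. Fix one such ball $O$ and its polynomial $Q$. Analytic continuation gives

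$$(\operatorname{tr}Q)S=Q\quad\text{on }\Omega_0 .$$

Let $\bar x\in\operatorname{int}X$ lie in the closure of $\Omega_0$. If $\operatorname{tr}Q(\bar x)=0$, then $Q(\bar x)=0$. But then (7), with $x=\bar x$ and $y\in O\setminus\{\bar x\}$, contradicts the positive definiteness of $Q(y)$. Hence $Q/\operatorname{tr}Q$ is analytic at $\bar x$, and by continuity it has the same Taylor series there as $S$.

The residual of (H) for $Q/\operatorname{tr}Q$ is a rational function of $x$. It is regular at $\bar x$ and is not identically zero on $O$, so its Taylor series at $\bar x$ is nonzero. The same is therefore true of $N$. This means that $\bar x\in\Omega$, and so $\bar x\in\Omega_0$.

Thus $\Omega_0$ is open and closed in $\operatorname{int}X$, and (K) holds on all of $\operatorname{int}X$. Apply Lemma A.2 to this set, with $\varphi$ defined from $\eta$ as in (A.4), so that $\varphi$ is smooth near $X$. We conclude that $S$ is of Killing type. ∎
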